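\documentclass[11pt]{article}
\usepackage[round]{natbib}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}

\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{result}{Result}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{alg}{Algorithm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\newcommand{\osc}{\operatorname{osc}}

\title{Minimax Perception-Based Control Beyond the Training Data}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for control with a learned perception map end where the labeled data end, yet robots that map as they move go much farther. We determine how well this can be done. For a known linear system with process noise and an unknown bi-Lipschitz sensor, we characterize the optimal infinite-horizon waypoint tracking cost for every reference and every training set. It is set by a path length under worst-case disturbances and by an effective resistance under random ones. Above a noise floor, our upper and lower bounds match up to a constant in the first case and up to the square root of a logarithm in the second. With random disturbances and no labels, the optimal error over $t$ steps has order exactly $t^{1/4}$, whereas every controller with bounded inputs drifts by $t^{1/2}$. In a $d$-dimensional workspace of radius $r$, the optimal error over all time has order $r^{d/(d+3)}$. We also find how many labels are needed to do better, and where to place them.
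\end{abstract}

\section{Introduction}

A learned perception map can be trusted only near its training data. Guarantees for perception-based control therefore keep the system inside a region that was labeled in advance. Many robots work differently: in simultaneous localization and mapping (SLAM), the map is built while it is in use. Its errors are then fed back twice. They move the system, and they become the labels for the next piece of the map.

\citet{dean2020} formulated waypoint tracking with known linear dynamics and an unknown nonlinear sensor. They proved that certainty equivalent control has suboptimality of order $T^{-1/(p+4)}$, up to logarithms, given $T$ labeled samples that fill a $p$-dimensional region. In their simulations the static regressors failed outside the sampled region, while SLAM mostly stayed accurate there. They asked whether the sampling can be tailored to the task, whether supervision can be removed, and how the theory connects with SLAM.

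We answer these questions for their class of sensors, in the presence of process noise. We prove a lower bound on the tracking cost that holds for all controllers, and we construct a causal controller that meets it. The controller runs on a single trajectory, may face an unstable plant, and uses only distances between images. Its main ingredient is a way of extracting exactly unbiased displacement measurements from a sensor that is never calibrated. It also probes, by moving back and forth across the whole tolerance that it is allowed. This is necessary: without large inputs, the error grows with twice the optimal exponent.

\subsection{Problem Setting}

We consider the system and waypoint tracking cost
\begin{equation}\label{eq:sys}
x_{t+1}=Ax_t+Bu_t+w_t,\qquad z_t=g(Cx_t),\qquad
J=\sup_{t\ge0}\max\{\|x_t-x_t^{\rm ref}\|,\|u_t\|\},
\end{equation}
where $x_t\in\R^n$, $Cx_t\in\R^p$ and $x_0=w_{-1}$. Unmarked norms are $\ell_\infty$ norms. The matrices are known, $(A,B)$ is controllable and $(A,C)$ is observable. The sensor $g$ is unknown. It takes values in a space of images with a known metric $\rho$, and for a known $L>1$,
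\begin{equation}\label{eq:bilip}
L^{-1}\|y-y'\|\le\rho(g(y),g(y'))\le L\|y-y'\|\qquad\text{for all }y,y'\in\R^p.
\end{equation}

We treat two disturbance models, indexed by $q$. In the \emph{worst-case} model ($q=\infty$), the $w_t$ are arbitrary with $\|w_t\|\le\sigma$, and controllers are deterministic. In the \emph{random} model ($q=2$), the $w_t/\sigma$ are i.i.d.\ with a density $\nu$ that is supported on $[-1,1]^n$ and has a Lipschitz square root on $\R^n$. Here controllers may randomize. Only the lower bounds use the density. A cost $R$ is \emph{achievable} if some controller has $J\le R$ for every sensor, for all disturbances if $q=\infty$ and with probability at least $0.9$ if $q=2$.

By~\eqref{eq:sys}, a reference with increments at most $\Delta$ that is tracked at cost $J$ stays within $O(J+\Delta+\sigma)$ of the equilibria $\cE=\ker(A-I)$. We therefore take references in $\cE$. Let $d=\dim\cE\ge1$, let the columns of $E$ be a basis of $\cE$, and set
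\[
x_t^{\rm ref}=Ev_t,\qquad v_0=0,\qquad \|v_{t+1}-v_t\|\le\Delta .
\]
For the hovercraft of \citet{dean2020}, $d=p=2$ and $v_t$ is a position in the plane. The reference is fixed in advance, and $v_t$ is revealed at time $t$.

The training set is a finite, possibly empty, set $\cA\subset\R^d$. For each $a\in\cA$, the controller is given the image $g(CEa)$ and a fixed label $\hat a$ with $\|\hat a-a\|\le\sigma_\eta$. It has no resets and no second sensor.

The constants $c$ and $K$, and those hidden in $\lesssim$ and $O(\cdot)$, depend only on $A,B,C,E,L$ and $\nu$.

\begin{result}[Informal]
For every reference and training set, the optimal cost has the order of the solution $R$ of
\[
R=\sigma D_q(R).
\]
Here the reference, seen at resolution $R$, forms a network that is grounded at the labeled points. The largest distance to ground is $D_\infty(R)$, and the largest effective resistance to ground is $D_2(R)^2$. In particular, the following orders are optimal.
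\begin{center}\normalfont
\begin{tabular}{lcc}
\toprule
 & worst-case & random\\
\midrule
no labels, error over $t$ steps & $(\sigma\Delta)^{1/2}t^{1/2}$ & $(\sigma\Delta)^{1/2}t^{1/4}$\\[2pt]
no labels, cost over all time, $\|v_t\|\le r$ & $(\sigma r^d)^{1/(d+1)}$ & $(\sigma^2\Delta r^d)^{1/(d+3)}$\\[2pt]
labels needed for a smaller cost $R$ & $(r/R)^d(\sigma/R)^{1/d}$ & $(r/R)^d(\sigma^2\Delta/R^3)^{1/d}$\\
\bottomrule
\end{tabular}
\end{center}
\end{result}

The upper bounds require $R$ to exceed $\sigma$, $\sigma_\eta$, and $\Delta$ times a logarithm. In the random model, the general characterization and the last entry of the table are tight up to a logarithmic factor. The other five entries are tight up to constants.

\subsection{Related Work}

Robust approaches to perception-based control bound the error of a learned map on a region supported by data, and design the controller around that bound \citep{dean2019,dean2020,dean2020b,chou2022,leeman2026}. They apply when labels are dense, and our results apply when labels are sparse or absent. \citet{mhammedi2020} learn from unlabeled nonlinear observations, with unknown dynamics and general decoder classes. They work over a finite horizon and assume that $A$ is stable. Then $\cE=\{0\}$, so the drift studied here does not arise.

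The statistical theory of SLAM starts from a given measurement model. \citet{dissanayake2001} prove convergence of landmark estimates with known data association, and \citet{knuth2013} bound the growth of dead reckoning error. The closest earlier result is that of \citet{barooah2007}. Given a graph of unbiased relative measurements, the variance of the best linear unbiased estimate is an effective resistance. Cram\'er--Rao bounds of a similar form hold for rotations and pose graphs \citep{boumal2014,chen2021}. We use this electrical analogy directly. In our problem, however, neither the graph nor the measurements are given. The upper bound must produce them in closed loop from an unknown sensor, and the lower bound must cover every other use of the images and inputs.

Active SLAM chooses motions that improve the map, for example by revisiting known places \citep{stachniss2004}. See \citet{placed2023} for a survey. \citet{cadena2016} list performance guarantees for active SLAM as an open problem. \citet{gusija2026} formulate it as partially observed stochastic control, and study optimal policies and their approximation. We are not aware of earlier minimax rates for tracking while mapping.

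Several of our tools have precedents. Probing is the theme of dual control \citep{feldbaum1960}, and excitation is known to be needed to recover scale in visual-inertial navigation \citep{martinelli2012}. Our charts resemble the distinctive places of \citet{kuipers1991} and the local frames of \citet{bosse2004}. Uniform dither is a classical way to remove the bias of a known quantizer \citep{schuchman1964}. The lower bounds use Le Cam's two-point method \citep{tsybakov2009}.

\section{Limits of Perception Without Labels}

We begin with a heuristic example that shows why drift occurs and how control can reduce it. Theorem~\ref{thm:drift} makes it rigorous.

\begin{example}\label{ex:scale}
Let $x_{t+1}=x_t+u_t+w_t$ and $v_t=t\Delta$. Suppose that only the scale of the sensor is unknown, so that $z=x/(1+\theta)$. An input of size $U$ reveals $\theta$ to within $\sigma/U$, and $t$ such inputs reveal it to within $\sigma/(U\sqrt t)$. By then the system has traveled a distance $t\Delta$, so its position is uncertain by $\sigma\Delta\sqrt t/U$. Alternating inputs of size $U$ add a tracking error of order $U$. The two errors balance at $U=(\sigma\Delta)^{1/2}t^{1/4}$.
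\end{example}

A general sensor can be stretched by different amounts in different places. Suppose that it displaces the position $v$ by $f(v)$. A controller that stays within $R$ of $v_s$ can feel only the variation of $f$ near $v_s$. Let $\osc_R(f,v)$ be the supremum minus the infimum of $f$ on the closed ball $B(v,R)$, and define
\begin{equation}\label{eq:D}
D_q(R)=\sup\Big\{f(v_t)\;\Big|\; t\ge0,\ \ f:\R^d\to\R,\ \ f=0\text{ on }\cA\cup\{0\},\ \ \big\|(\osc_R(f,v_s))_{s=0}^{t}\big\|_q\le1\Big\}.
\end{equation}
For $q=\infty$ this is the dual form of a shortest path problem. For $q=2$ it is the variational form of the square root of an effective resistance, with one unit of conductance for each time step. Since $D_q$ is nonincreasing, it defines a \emph{critical radius}
\[
R_q=\inf\{R>0\mid \sigma D_q(R)\le R\}.
\]
We have $\sigma D_q(R)>R$ for $R<R_q$, and $\sigma D_q(R)\le R_q$ for $R>R_q$.

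\begin{example}\label{ex:ramp}
Let $\cA=\emptyset$ and $\Delta\le R\le t\Delta$. A reference that stops at time $t$ has $D_\infty(R)\lesssim t\Delta/R$, because $f(v_s)$ changes by at most one in $\lfloor R/\Delta\rfloor$ steps. For the ramp $v_s=(\min\{s,t\}\Delta,0,\dots,0)$, taking $f$ proportional to the first coordinate gives $D_\infty(R)\ge t\Delta/(2R)$ and $D_2(R)\ge\Delta\sqrt t/(3R)$.
\end{example}

No controller can do substantially better than the critical radius.

\begin{thm}\label{thm:lower}
There is a constant $c>0$ with the following property. If $\sigma D_q(R)>R$, then there are smooth sensors $g_0,g_1:\R^p\to\R^p$ that satisfy~\eqref{eq:bilip}, give the same training images, and are such that every controller has $J>cR$ for one of them. This holds for some disturbance if $q=\infty$, and with probability at least $0.4$ if $q=2$. The controller may know the whole reference, the pair $\{g_0,g_1\}$ and the exact labels.
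\end{thm}

The proof is in Appendix~\ref{app}, together with the other proofs not given in the text.

\section{Mapping with an Unknown Sensor}\label{sec:map}

Matching Theorem~\ref{thm:lower} is harder than Example~\ref{ex:scale} suggests. No parameter is shared between different places. Disturbances prevent an exact return to an earlier position, and image distances reveal the miss only up to a factor $L$. We first show how to keep control of the plant locally, and then how to measure displacements without bias.

\subsection{Local Charts}

A \emph{view} of a state $\chi$ is the list of $n$ images seen when the system starts at $\chi$ and receives zero input for $n$ steps. The distance $\rho$ between views is the largest distance between corresponding images. A training image repeated $n$ times counts as a view of $Ea$. By~\eqref{eq:bilip} and observability, there is a constant $\kappa\ge1$ such that any views $Z,Z'$ of $\chi,\chi'$ satisfy
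\begin{equation}\label{eq:view}
\rho(Z,Z')\le\kappa(\|\chi-\chi'\|+\sigma),\qquad \|\chi-\chi'\|\le\kappa(\rho(Z,Z')+\sigma).
\end{equation}
This gives the \emph{nearest neighbor bound}. If a finite family contains a view of a state within $\beta$ of $\chi$, then its member nearest to $Z$ is a view of a state within $\kappa^2(\beta+2\sigma)$ of $\chi$.

A \emph{move} with \emph{push} $b\in\R^n$ applies $n$ inputs, linear in $b$, whose net effect on the state is $b$, and then takes a view. A \emph{long move} first waits one step. Let $F=A^{2n}$. If the last view was of $\chi$, then the next is of
\begin{equation}\label{eq:move}
F\chi+b+\zeta\quad\text{(move)},\qquad AF\chi+b+\zeta\quad\text{(long move)}.
\end{equation}
Here $\zeta$ is a linear function of the intervening disturbances, and $\|\zeta\|\le\kappa\sigma$ after enlarging $\kappa$.

Let $\Lambda=\max\{1,\|F\|,\|AF\|\}$, $K_1=8\kappa^2\Lambda^3$, $K_2=16\kappa^2K_1$ and $K_3=\lceil K_1+K_2+1\rceil$. Let $\eps=K_4\sigma$, where $K_4\ge1$ is fixed in Lemma~\ref{lem:chart}, and let $G=\{\ell\in\eps\Z^n\mid\|\ell\|\le K_3\eps\}$. A \emph{chart} with \emph{origin} $o\in\cE$ is a family $(Z^\ell)_{\ell\in G}$, where $Z^\ell$ is a view of a state within $\eps$ of $o+\ell$. We call $Z^0$ its \emph{keyframe}. The controller does not know $o$. The system is \emph{docked} at the chart if its last view was of a state $\chi$ with $\|\chi-o\|\le K_3\eps$.

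When the system is docked, the index of the nearest view in the chart estimates $\chi-o$ to within $5\kappa^2\eps$. Since $Ao=o$, this estimate can be propagated through~\eqref{eq:move}. For three moves its error stays below $\Lambda^3(5\kappa^2\eps+3\kappa\sigma)\le K_1\eps$. To \emph{aim} at $\ell$ is to choose the push that makes the estimate equal to $\ell$. The move then lands within $K_1\eps$ of $o+\ell$.

An \emph{excursion} consists of at most three moves, the last of which aims at $0$. It always ends docked. Its \emph{size} is the largest value of $\|x_t-o\|$ and $\|u_t\|$ while it lasts. If its targets and prescribed pushes have norm at most $\beta$, its size is $O(\beta+\sigma)$.

\begin{lemma}\label{lem:chart}
For a large enough constant $K_4$, there are deterministic procedures that do the following, for all disturbances with $\|w_t\|\le\sigma$. In (b) and (c), the system is docked at a chart with origin $o$.
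\begin{enumerate}
\item[(a)] From $x_0$, build a chart with origin $0$ and dock at it, in $O(1)$ steps, with states and inputs $O(\sigma)$.
\item[(b)] Given a view of $\chi$, a guess $\ell$ and a radius $\beta\ge\max\{\sigma,\|\chi-o-\ell\|\}$, find $\chi-o$ to within $K_2\eps$. This takes $O(\log(2\beta/\sigma))$ excursions of size $O(\|\ell\|+\beta)$.
\item[(c)] Given $e\in\cE$, build a chart with origin $o+e+O(\sigma)$. This takes $O(1)$ excursions of size $O(\|e\|+\sigma)$.
\end{enumerate}
\end{lemma}

The point of (c) is that the new chart has the same accuracy $\eps$ as the old one. Labeling its views by dead reckoning would lose a factor $K_1$ with each new chart. The procedure uses the dynamics to remove all inherited error except a translation along $\cE$.

Suppose that the system is docked at chart $i$. Applying (b) to the keyframe of chart $j$ gives an \emph{offset} $\hat e_{ij}$ with
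\begin{equation}\label{eq:offset}
\|\hat e_{ij}-(o_j-o_i)\|\le(K_2+1)\eps .
\end{equation}
By the choice of $K_3$, one move aimed at $\hat e_{ij}$ docks the system at chart $j$.

\subsection{Unbiased Odometry}

The error in~\eqref{eq:offset} depends on the shape of $g$, so it need not average out. To remove it, we change what is measured. Consider the states whose views look like a given keyframe. They form a set of unknown shape, but membership in it can be observed. If a move is dithered uniformly over a cube that contains this set, then a move that lands in the set lands uniformly in it, wherever it came from. The centroid of the set therefore serves as a landmark.

\begin{lemma}\label{lem:odo}
In the random model, each chart $j$ has two associated vectors $m_j,m_j^*=o_j+O(\sigma)$, determined by $g$ and its keyframe, with the following property. Suppose that the system is docked at chart $i$ and has an offset $\hat e_{ij}$, where $j=i$ is allowed. There is a randomized excursion of size $O(\|\hat e_{ij}\|+\sigma)$, called a \emph{trial}, that reports success with probability at least a constant $p_0>0$ given the past. On success it returns a vector $b$ with
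\[
\mathbb E[\,b\mid \text{past, success}\,]=m_j-m_i^*,\qquad \|b-(m_j-m_i^*)\|\lesssim\sigma .
\]
\end{lemma}

Subtracting the result of a trial from $i$ to $i$ gives an unbiased measurement of $m_j-m_i$. The trial does not use the law of the disturbances, which need not have mean zero.

\section{Closed-Loop Guarantees}

We now assemble the charts into a map, and show that the resulting controller meets the lower bound.

\subsection{Mapping Control for Waypoint Tracking}

The controller is given a tolerance $R$. It divides time into epochs of length $\tau=\lfloor R/\Delta\rfloor$, and it assigns each position $v$ to the \emph{cell} $[v]=\lfloor v/R\rfloor\in\Z^d$. The \emph{base} of epoch $k$ is $i_k=[v_{k\tau}]$. It is \emph{new} if it was not a base earlier. Let $\cN(i)=\{j\in\Z^d\mid\|j-i\|\le2\}$. Then $\|i_{k+1}-i_k\|\le1$, and
\begin{equation}\label{eq:cover}
[v]\in\cN(i_k)\qquad\text{whenever }k\tau\le s\le(k+1)\tau\text{ and }v\in B(v_s,R).
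\end{equation}
A cell $j$ is \emph{grounded} if $j=0$ or if some label has $\|\hat a-Rj\|\le2R$. When $\sigma_\eta\le R$, this includes $[a]$ for every $a\in\cA$.

Let $\Pi$ be the orthogonal projection onto $\cE$. Let $M=\lfloor c_0\tau\rfloor$, where the constant $c_0$ is small enough that step 3 below takes at most $\tau/2$ time steps.

\begin{alg}[Tracking while mapping]\label{alg}
Build chart $0$ by Lemma~\ref{lem:chart}(a), and set $\hat o_0=\tilde o_0=0$. In epoch $k$, finish any excursion in progress, put $i=i_k$, and do the following.
\begin{enumerate}
\item If $k>0$, dock at chart $i$. If also $i$ is new, compute the estimate $\hat o_i$ of its origin by~\eqref{eq:est} below.
\item If $i$ is new, then for each $j\in\cN(i)$:
\begin{itemize}
\item If cell $j$ has no chart, build one by Lemma~\ref{lem:chart}(c) with $e=REj-\Pi\hat o_i$.
\item Find the offset $\hat e_{ij}$.
\item If chart $j$ was just built and is grounded by a label $\hat a$, locate that training image by Lemma~\ref{lem:chart}(b). With $\ell$ the result, set $\tilde o_j=E\hat a-\ell+\hat e_{ij}$.
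\end{itemize}
\item In the random model, run $\lceil2M/p_0\rceil$ trials from $i$ to each $j\in\cN(i)$.
\item Keep aiming at $0$ until the epoch ends.
\end{enumerate}
\end{alg}

The data from epochs $0,\dots,k-1$ form a network. Each base $i$ has a \emph{hub} $i^*$, joined to every cell $j\in\cN(i)$. These edges have conductance $\mu_i$, the number of these epochs with base $i$. The network is connected and contains the cells $0$ and $i_k$. It is determined by the reference and the labels.

Take a unit flow from the grounded cells to $i_k$. Let $\theta_j\ge0$ be the amount injected at the grounded cell $j$, and let $\theta_{ij}$ be the flow from $i^*$ to $j$. The estimate is
\begin{equation}\label{eq:est}
\hat o_{i_k}=\sum_j\theta_j\tilde o_j+\sum_{i,j}\theta_{ij}\bar b_{ij}.
\end{equation}
In the worst-case model, the flow follows a shortest path and $\bar b_{ij}=\hat e_{ij}$. In the random model, it is the electrical current, and $\bar b_{ij}$ is the mean of the first $\mu_iM$ successful trials from $i$ to $j$. The injections are then nonnegative by the maximum principle. If $i_k$ is grounded, the estimate is $\tilde o_{i_k}$.

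We also use a simpler \emph{tree rule}. The \emph{parent} of a new base $j=i_k$ is $i=i_{k-1}$. The rule sets $\hat o_j=\hat o_i+\bar b_{ij}-\bar b_{ii}$, with means taken over the first $M$ successes.

\subsection{Optimality of the Controller}

\begin{thm}\label{thm:upper}
There is a constant $K$ such that Algorithm~\ref{alg} has the following guarantees, for every sensor satisfying~\eqref{eq:bilip} and every $R\ge\max\{\sigma,\sigma_\eta\}$.
\begin{enumerate}
\item[(a)] In the worst-case model, let $R\ge K\Delta\log(2R/\sigma)$. If $\sigma D_\infty(R)\le R$, then $J\le KR$.
\item[(b)] In the random model, let the reference meet at most $N$ cells, let $0<\delta\le1/2$, and let $R\ge K\Delta\log\frac{2NR}{\sigma\delta}$. If $\sigma D_2(R)\sqrt{\log(2N/\delta)}\le R$, then $J\le KR$ with probability at least $1-\delta$.
\item[(c)] With the tree rule, the condition on $D_2$ in (b) may be replaced by $\sigma^2\Delta N\log(2/\delta)\le R^3$.
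\end{enumerate}
\end{thm}

Theorems~\ref{thm:lower} and~\ref{thm:upper} are our main result. Above the stated floor on $R$, the optimal cost has order $R_\infty$ in the worst-case model. In the random model it lies between constant multiples of $R_2$ and $R_2\sqrt{\log 2N}$. Up to these factors, it does not help to know the reference in advance, or to know that the sensor is one of the two in Theorem~\ref{thm:lower}.

\begin{proof}
Let $K_5\ge1$ be a constant to be chosen, and consider the property
\begin{equation}\label{eq:inv}
\|\hat o_i-o_i\|\le K_5R\quad\text{for all estimates computed so far.}
\end{equation}

\emph{Accurate estimates imply tracking.} A chart built from base $i$ has origin
\[
o_j=REj+\Pi(o_i-\hat o_i)+O(\sigma).
\]
So while~\eqref{eq:inv} holds, every chart has $\|o_j-REj\|\lesssim K_5R$. All charts and training images used in an epoch then lie within $O(K_5R)$ of the current reference. The searches in step 2 are run with guess $0$ and a sufficient radius of this order. Steps 1 and 2 take $O(\log(2K_5R/\sigma))$ time steps, so the work fits into the epoch when $K$ is large. Every excursion has size $O(K_5R)$. Hence $J\lesssim K_5R$ if~\eqref{eq:inv} never fails.

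The accuracy of a search does not depend on its radius. Thus $\|\tilde o_j-o_j\|\lesssim\sigma_\eta+\sigma\lesssim R$, with a constant independent of $K_5$. In the worst-case model, put $m_j=m_j^*=o_j$. In both models, conservation of flow gives $\sum\theta_{ij}(m_j-m_i^*)=m_{i_k}-\sum\theta_jm_j$. Since the $\theta_j$ are convex weights,
\[
\hat o_{i_k}-o_{i_k}=X_k+O(R),\qquad X_k=\sum_{i,j}\theta_{ij}(\bar b_{ij}-m_j+m_i^*).
\]
It suffices to show that $\|X_k\|\lesssim R$ at every new base, again with a constant independent of $K_5$. We can then choose $K_5$ so that~\eqref{eq:inv} holds by induction.

\emph{Comparing the network with $D_q$.} Let $\Phi$ be a function on the network that vanishes at grounded cells. Put $f(v)=\Phi([v])$ if $[v]$ is in the network, and $f(v)=0$ otherwise. Then $f=0$ on $\cA\cup\{0\}$ and $f(v_{k\tau})=\Phi(i_k)$. If $\Phi$ is the graph distance to ground, then~\eqref{eq:cover} gives $\osc_R(f,v_s)\le2$ for $s\le k\tau$. Therefore, in case (a),
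\begin{equation}\label{eq:dist}
\operatorname{dist}(i_k,\text{ground})\le2D_\infty(R)\le2R/\sigma .
\end{equation}
Each edge contributes $O(\sigma)$ to $X_k$ by~\eqref{eq:offset}, and (a) follows.

For general $\Phi$, let $\mathcal D(\Phi)=\sum_{i,j}\mu_i(\Phi(j)-\Phi(i^*))^2$. For $s$ in an epoch with base $i$, endpoints included, \eqref{eq:cover} gives $\osc_R(f,v_s)^2\le2\sum_{j\in\cN(i)}(\Phi(j)-\Phi(i^*))^2$. Summing over $s\le k\tau$ gives at most $4\tau\mathcal D(\Phi)$. Hence $\Phi(i_k)^2\le4\tau D_2(R)^2\mathcal D(\Phi)$. The energy of the unit current is the effective resistance, which equals $\sup_\Phi\Phi(i_k)^2/\mathcal D(\Phi)$ \citep[Chapter~2]{lyons2016}. So in case (b),
\begin{equation}\label{eq:res}
\sum_{i,j}\frac{\theta_{ij}^2}{\mu_i}\le4\tau D_2(R)^2\le\frac{4\tau R^2}{\sigma^2\log(2N/\delta)}.
\end{equation}

\emph{Concentration.} Stop the process if~\eqref{eq:inv} fails, or if an epoch ends with fewer than $\mu_iM$ successes on some edge $(i^*,j)$. By Chernoff's bound, the second event has probability at most $5^dN\sum_{\mu\ge1}e^{-\mu M/4}$. This is at most $\delta/2$ when $K$ is large.

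Let $\xi_{ijl}$ be a fixed coordinate of $b-m_j+m_i^*$ at the $l$th success on the edge $(i^*,j)$. Set it to zero if that success never occurs before the stop. Take deterministic weights $a_{ijl}$, finitely many of them nonzero, and any real $\lambda$. By Lemma~\ref{lem:odo} and Hoeffding's lemma, there is a constant $K'$ such that
\[
\exp\Big(\lambda\sum a_{ijl}\xi_{ijl}-K'\lambda^2\sigma^2\sum a_{ijl}^2\Big),
\]
with both sums taken over the successes so far, is a supermartingale along the trials. So the full sum $\sum a_{ijl}\xi_{ijl}$ is sub-Gaussian with variance proxy $O(\sigma^2\sum a_{ijl}^2)$.

Each coordinate of $X_k$ is such a sum, with $a_{ijl}=\theta_{ij}/(\mu_iM)$ for $l\le\mu_iM$. By~\eqref{eq:res} and $M\gtrsim\tau$, its variance proxy is $O(R^2/\log(2N/\delta))$. There are at most $N$ new bases. A union bound gives $\max_k\|X_k\|\lesssim R$ with probability at least $1-\delta/2$, which proves (b).

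\emph{The tree rule.} The edges used by this rule form a tree with at most $2N$ vertices. At a base $j$ we have $\hat o_j-o_j=X(j)+O(\sigma)$, where $X(j)$ is the signed sum of edge errors along the tree path from $0$ to $j$. By the bound above, each coordinate of $X$ has sub-Gaussian increments in the metric $\sigma\sqrt{\operatorname{dist}/M}$, up to a constant factor. Dudley's inequality \citep[Theorem~8.1.6]{vershynin2018} states that, with probability $1-2e^{-u^2}$, the oscillation of such a process is at most a constant times
\[
\int_0^\infty\sqrt{\log(\text{covering number at radius }\beta)}\,d\beta+u\cdot\text{diameter}.
\]
A walk of length $4N$ visits the whole tree, so $1+4N/l$ balls of graph radius $l$ cover it. The integral and the diameter are therefore both $O(\sigma\sqrt{N/M})$. With probability at least $1-\delta/2$,
\begin{equation}\label{eq:tree}
\max_j\|X(j)\|\lesssim\sigma\sqrt{N\log(2/\delta)/M}.
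\end{equation}
Since $M\gtrsim R/\Delta$, this proves (c).
\end{proof}

\section{Drift and Sample Complexity}

We now evaluate the optimal cost for two classes of references.

\subsection{Drift in Unexplored Territory}

The first result gives the tradeoff between tracking error and control effort.

\begin{thm}\label{thm:drift}
There is a constant $K$ such that the following holds in the random model with no training data. Fix $\sigma$ and $\Delta$, let $t$ be large enough, and let $U\ge K(\sigma+\Delta\log t)$. Among controllers that always obey $\|u_s\|\le U$, the smallest bound on $\max_{s\le t}\|x_s-Ev_s\|$ that is achievable for all references has order
\[
\max\Big\{\frac{\sigma\Delta\sqrt t}{U},\ \sqrt{\sigma\Delta}\;t^{1/4}\Big\}.
\]
The lower bound holds for every $U\ge\sigma$. The upper bound needs~\eqref{eq:bilip} only for $\|y-y'\|\le K\sigma$.
\end{thm}

With a known sensor, a linear controller achieves $J\lesssim\sigma+\Delta$. Any controller that keeps its inputs at this level drifts by order $\sqrt t$ at least, however well it estimates the map. Probing halves the exponent, and it does so for every plant with $d\ge1$. By comparison, dead reckoning errors grow like $t^{3/2}$ for the hovercraft and exponentially for an unstable plant. The last sentence of the theorem allows distant places to look identical. Even then, an arbitrary sensor costs no more than the unknown scale in Example~\ref{ex:scale}.

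\subsection{Bounded Workspaces and Sparse Sampling}

Next we take all references with $\|v_t\|\le r$, over an infinite horizon. As in \citet{dean2020}, one training set must serve them all. Define
\[
\Gamma_\infty=R/\sigma,\qquad \Gamma_2=R^3/(\sigma^2\Delta).
\]
These are the numbers of cells that can be crossed before the drift reaches $R$. The \emph{fences of spacing $h$} are the points $Rj$, with $j\in\Z^d$ and $\|j\|\le r/R+1$, for which some coordinate of $j$ is divisible by $h$.

\begin{corollary}\label{cor:box}
There are constants $c,K$ such that the following holds for this class of references whenever $r\ge R\ge\max\{\sigma,\sigma_\eta,K\Delta\log(2r/\sigma)\}$.
\begin{enumerate}
\item[(a)] If $(4r/R)^d\le\Gamma_q$, then cost $KR$ is achievable with no training data.
\item[(b)] Otherwise, cost $KR$ is achievable with $O((r/R)^d\,\Gamma_q^{-1/d})$ labels on fences. For $q=2$, this count is multiplied by $\log^{1/d}(2r/R)$.
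\item[(c)] Let $(r/R)^d\ge K\Gamma_q$. Then cost $cR$ is not achievable with any training set of size at most $c(r/R)^d\,\Gamma_q^{-1/d}$. If $d\ge2$, it is also not achievable with any $\cA\subset\beta\Z^d$, where $\beta\ge KR$.
\end{enumerate}
In particular, with no training data and $r$ large, the optimal cost has order $(\sigma r^d)^{1/(d+1)}$ for $q=\infty$ and $(\sigma^2\Delta r^d)^{1/(d+3)}$ for $q=2$.
\end{corollary}

For $d\ge2$, a regular grid thus needs order $(r/R)^d$ samples, because a reference can wind between its points. Fences leave no room for a long unlabeled path. They save a factor $\Gamma_q^{1/d}$, up to the logarithm in (b), and no design saves more.

\section{Conclusion and Future Work}

Away from the training data, the cost of perception-based control is determined by the geometry of the reference and the labels, through the equation $R=\sigma D_q(R)$. Labels are not needed to keep the cost finite in a bounded workspace. When they are available, they are best spent on cutting the workspace into compartments.

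Our results have limits. The constants can be doubly exponential in the state dimension, so the controller establishes rates and is not a practical design. A factor $\sqrt{\log N}$ remains in the general characterization for random disturbances. Theorem~\ref{thm:upper} closes loops by using~\eqref{eq:bilip} at distances of order $R$, and we do not know the optimal infinite-horizon cost when the sensor is invertible only at smaller scales. Finally, linear dynamics allow only translational drift. Vehicles whose heading also drifts will need a separate analysis.

\begin{thebibliography}{99}\small
\bibitem[Barooah and Hespanha(2007)]{barooah2007} P.~Barooah and J.~Hespanha. Estimation on graphs from relative measurements. \emph{IEEE Control Systems Magazine}, 27(4), 2007.
\bibitem[Bosse et~al.(2004)]{bosse2004} M.~Bosse, P.~Newman, J.~Leonard, and S.~Teller. Simultaneous localization and map building in large-scale cyclic environments using the Atlas framework. \emph{Int. J. Robotics Research}, 23(12), 2004.
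\bibitem[Boumal et~al.(2014)]{boumal2014} N.~Boumal, A.~Singer, P.-A. Absil, and V.~Blondel. Cram\'er--Rao bounds for synchronization of rotations. \emph{Information and Inference}, 3(1), 2014.
\bibitem[Cadena et~al.(2016)]{cadena2016} C.~Cadena et~al. Past, present, and future of simultaneous localization and mapping: Toward the robust-perception age. \emph{IEEE Trans. Robotics}, 32(6), 2016.
\bibitem[Chen et~al.(2021)]{chen2021} Y.~Chen, S.~Huang, L.~Zhao, and G.~Dissanayake. Cram\'er--Rao bounds and optimal design metrics for pose-graph SLAM. \emph{IEEE Trans. Robotics}, 37(2), 2021.
\bibitem[Chou et~al.(2022)]{chou2022} G.~Chou, N.~Ozay, and D.~Berenson. Safe output feedback motion planning from images via learned perception modules and contraction theory. arXiv:2206.06553, 2022.
\bibitem[Dean and Recht(2020)]{dean2020} S.~Dean and B.~Recht. Certainty equivalent perception-based control. arXiv:2008.12332, 2020.
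\bibitem[Dean et~al.(2019)]{dean2019} S.~Dean, N.~Matni, B.~Recht, and V.~Ye. Robust guarantees for perception-based control. arXiv:1907.03680, 2019.
\bibitem[Dean et~al.(2020)]{dean2020b} S.~Dean, A.~Taylor, R.~Cosner, B.~Recht, and A.~Ames. Guaranteeing safety of learned perception modules via measurement-robust control barrier functions. arXiv:2010.16001, 2020.
\bibitem[Dissanayake et~al.(2001)]{dissanayake2001} G.~Dissanayake, P.~Newman, S.~Clark, H.~Durrant-Whyte, and M.~Csorba. A solution to the simultaneous localization and map building (SLAM) problem. \emph{IEEE Trans. Robotics and Automation}, 17(3), 2001.
\bibitem[Feldbaum(1960)]{feldbaum1960} A.~Feldbaum. Dual control theory I. \emph{Avtomatika i Telemekhanika}, 21(9), 1960.
\bibitem[Gusija et~al.(2026)]{gusija2026} I.~Gusija, F.~Alajaji, and S.~Y\"uksel. SLAM as a stochastic control problem with partial information: Optimal solutions and rigorous approximations. arXiv:2604.21693, 2026.
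\bibitem[Knuth and Barooah(2013)]{knuth2013} J.~Knuth and P.~Barooah. Error growth in position estimation from noisy relative pose measurements. \emph{Robotics and Autonomous Systems}, 61:229--244, 2013.
\bibitem[Kuipers and Byun(1991)]{kuipers1991} B.~Kuipers and Y.-T. Byun. A robot exploration and mapping strategy based on a semantic hierarchy of spatial representations. \emph{Robotics and Autonomous Systems}, 8, 1991.
\bibitem[Leeman et~al.(2026)]{leeman2026} A.~Leeman, S.~Zhan, M.~Zeilinger, and G.~Chou. VISION-SLS: Safe perception-based control from learned visual representations via system level synthesis. arXiv:2604.24894, 2026.
\bibitem[Lyons and Peres(2016)]{lyons2016} R.~Lyons and Y.~Peres. \emph{Probability on Trees and Networks}. Cambridge University Press, 2016.
\bibitem[Martinelli(2012)]{martinelli2012} A.~Martinelli. Vision and IMU data fusion: Closed-form solutions for attitude, speed, absolute scale, and bias determination. \emph{IEEE Trans. Robotics}, 28(1), 2012.
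\bibitem[Mhammedi et~al.(2020)]{mhammedi2020} Z.~Mhammedi et~al. Learning the linear quadratic regulator from nonlinear observations. arXiv:2010.03799, 2020.
\bibitem[Placed et~al.(2023)]{placed2023} J.~Placed et~al. A survey on active simultaneous localization and mapping: State of the art and new frontiers. \emph{IEEE Trans. Robotics}, 39(3), 2023.
\bibitem[Schuchman(1964)]{schuchman1964} L.~Schuchman. Dither signals and their effect on quantization noise. \emph{IEEE Trans. Communication Technology}, 12(4), 1964.
\bibitem[Stachniss et~al.(2004)]{stachniss2004} C.~Stachniss, D.~H\"ahnel, and W.~Burgard. Exploration with active loop-closing for FastSLAM. In \emph{IROS}, 2004.
\bibitem[Tsybakov(2009)]{tsybakov2009} A.~Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem[Vershynin(2018)]{vershynin2018} R.~Vershynin. \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
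\end{thebibliography}

\appendix
\section{Technical Results}\label{app}

We prove the lower bound first, then the two mapping lemmas, and then the rates.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $K_0$ be a large constant. Two cases are immediate, with $g_0=g_1$ the identity. If $R\le K_0\sigma$, use $J\ge\|x_0\|$. We may choose $\|x_0\|=\sigma$ when $q=\infty$, and $\|x_0\|\gtrsim\sigma$ with probability $1/2$ when $q=2$ because $\nu$ is bounded. If $R>K_0\sigma$ and some increment of $v$ exceeds $R/8$, then $J\gtrsim R$ by the identity
\[
E(v_{s+1}-v_s)=A(x_s-Ev_s)-(x_{s+1}-Ev_{s+1})+Bu_s+w_s .
\]
So assume that $R>K_0\sigma$ and that all increments are at most $R/8$.

\emph{The sensors.} Rescale and truncate a function from~\eqref{eq:D}. This gives a time $t$ and a function $f:\R^d\to[0,1]$ with $f(v_t)=1$ and $f=0$ on $\cA\cup\{0\}$, such that $\omega_s=\osc_R(f,v_s)$ satisfies $\|(\omega_s)_{s\le t}\|_q\le\sigma/R\le1/2$. We will prove the bound for $J_t=\max_{s\le t}\|x_s-Ev_s\|$, which is at most $J$.

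Let $f^-(v)=\inf\{f(v')\mid\|v'-v\|<R/4\}$, which is upper semicontinuous. Let $\psi$ be a fixed smooth probability density, rescaled to have support in $B(0,R/8)$. Put $\varphi=c_1R\,(f^-*\psi)$ for a small constant $c_1$. Then $0\le\varphi\le c_1R$, $\|\nabla\varphi\|\lesssim c_1$, and $\varphi=0$ on $\cA\cup\{0\}$. On $B(v_s,R/2)$, $\varphi$ depends only on the values of $f$ in $B(v_s,R)$. Hence $\varphi\ge c_1R/2$ on $B(v_t,R/2)$, and
\begin{equation}\label{eq:local}
\osc_{R/2}(\varphi,v_s)\le c_1R\,\omega_s,\qquad \|\nabla\varphi\|\lesssim c_1\omega_s\ \text{ on }B(v_s,R/2).
\end{equation}

By observability $CE$ is injective. Let $P$ be a left inverse of it, and let $e$ be the first column of $E$. Define
\[
\Psi(y)=y+\varphi(Py)Ce,\qquad \phi(x)=\varphi(PCx),\qquad S(x)=x+\phi(x)e .
\]
For small $c_1$, $\Psi$ and $S$ are diffeomorphisms, and $g_0=\mathrm{id}$ and $g_1=\Psi^{-1}$ satisfy~\eqref{eq:bilip} with $\rho$ the norm distance. They agree at every $y$ with $Py\in\cA$.

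Let $\tilde x_s=x_s$ under $g_0$, and $\tilde x_s=S^{-1}(x_s)$ under $g_1$. Since $CS(x)=\Psi(Cx)$, the controller observes $C\tilde x_s$ in both cases. Since $Ae=e$, the dynamics under $g_1$ are
\begin{equation}\label{eq:app}
\tilde x_{s+1}=A\tilde x_s+Bu_s+w_s-\big(\phi(\tilde x_{s+1})-\phi(\tilde x_s)\big)e .
\end{equation}
This includes $s=-1$ if we set $\tilde x_{-1}$, $u_{-1}$ and $v_{-1}$ to zero and $\omega_{-1}=\omega_0$. Let $c_2=c_1\|e\|/5$. Under $g_1$,
\begin{equation}\label{eq:sep}
\|\tilde x_t-Ev_t\|\le c_2R\quad\Longrightarrow\quad\|x_t-Ev_t\|\ge c_1R\|e\|/2-c_2R>c_2R .
\end{equation}

\emph{Worst-case disturbances.} Run the controller with $g_0$ and $w=0$, and suppose that $J_t\le c_2R$. For $s<t$, both $PC\tilde x_s$ and $PC\tilde x_{s+1}$ lie in $B(v_s,R/2)$. By~\eqref{eq:local}, $w_s=(\phi(\tilde x_{s+1})-\phi(\tilde x_s))e$ has norm at most $c_1\sigma\|e\|\le\sigma$. By~\eqref{eq:app}, these disturbances reproduce the same $\tilde x_0,\dots,\tilde x_t$ under $g_1$. Then $J_t>c_2R$ by~\eqref{eq:sep}.

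\emph{Random disturbances.} For $-1\le s<t$, write $\bar x=A\tilde x_s+Bu_s$. Call step $s$ \emph{regular} if $\|\tilde x_s-Ev_s\|\le c_2R$ and $\|\bar x-Ev_{s+1}\|\le c_2R+\sigma$. With $\nu_\sigma$ the density of $w_s$, the conditional densities of $\tilde x_{s+1}$ under the two sensors are
\[
\pi_0(x)=\nu_\sigma(x-\bar x),\qquad
\pi_1(x)=\nu_\sigma\big(x-\bar x+(\phi(x)-\phi(\tilde x_s))e\big)\big(1+\nabla\phi(x)^\top e\big).
\]
On either support, $\|x-\bar x\|\le\sigma+c_1R\|e\|$. At a regular step this puts $PCx$ in $B(v_s,R/2)$, when $K_0$ is large and $c_1$ is small. By~\eqref{eq:local}, the shift inside $\pi_1$ then has norm at most $c_1R\omega_s\|e\|\le\sigma$. So both supports lie in $B(\bar x,2\sigma)$. Since $\sqrt\nu$ is bounded and Lipschitz and $R\ge\sigma$, we get $|\sqrt{\pi_0}-\sqrt{\pi_1}|\lesssim\sigma^{-n/2}c_1R\omega_s/\sigma$. Thus
\[
1-\int\sqrt{\pi_0\pi_1}\lesssim(c_1R\omega_s/\sigma)^2 .
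\]
These deterministic bounds sum to $O(c_1^2)$.

Let $\mathbb P_0,\mathbb P_1$ be the laws of $(\tilde x,u)$ up to time $t$ under the two sensors. Let $\mathbb Q$ use $\pi_1$ at regular steps and $\pi_0$ at the others. The controller's kernels are the same in all three laws. Integrating backward in time shows that the Hellinger affinity of $\mathbb P_0$ and $\mathbb Q$ is at least $1-O(c_1^2)$. For small $c_1$, their total variation distance is at most $0.2$.

Let $\mathcal S$ be the event that all steps are regular and $\|\tilde x_t-Ev_t\|\le c_2R$. Then $\mathbb Q(\mathcal S)=\mathbb P_1(\mathcal S)$. Under $g_0$, $J_t\le c_2R$ implies $\mathcal S$. With~\eqref{eq:sep}, this gives
\[
\mathbb P_0(J_t\le c_2R)\le\mathbb P_1(\mathcal S)+0.2\le\mathbb P_1(J_t>c_2R)+0.2 .
\]
So $J_t>c_2R$ has probability at least $0.4$ under one of the sensors.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:chart}]
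We write $O_*(\cdot)$ when the hidden constant does not depend on $K_4$.

(a) Take a view of $x_0$ and start from the estimate $0$. Aim in turn at each point of $G$ and finally at $0$, never correcting the estimate. The error is at most $\Lambda^{|G|+1}(|G|+2)\kappa\sigma$. This is $O_*(\sigma)$ because $|G|=(2K_3+1)^n$, so it is at most $\eps$ for large $K_4$.

(b) While $\beta>K_2\eps$, make one excursion to each of the $O(1)$ points of a $\beta/(4\kappa^2)$-net of $B(\ell,\beta)$. Let $\ell'$ be the target whose view is nearest to the given one. By the nearest neighbor bound,
\[
\|\chi-o-\ell'\|\le\kappa^2\Big(\frac{\beta}{4\kappa^2}+K_1\eps+2\sigma\Big)+K_1\eps\le\frac\beta4+4\kappa^2K_1\eps\le\frac\beta2 .
\]
Replace $(\ell,\beta)$ by $(\ell',\beta/2)$ and repeat. All targets stay within twice the initial radius of the initial guess.

(c) The first step is to obtain many starts from nearly the same state. Make a list of experiments, with one move and one long move for each push $b\in\sigma\Z^n$ with $\|b\|\le K'\eps$. Here $K'$ is a large constant. Repeat the following excursion.
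\begin{enumerate}
\item Aim at $e$. Assign the resulting view to the first stored \emph{representative} within distance $2\kappa\sigma$ of it. If there is none, store it as a new representative and assign it to itself.
\item Perform the first experiment not yet performed for this representative, and record the view.
\item Aim at $0$.
\end{enumerate}
The representatives are views of states in $B(o+e,K_1\eps)$. By~\eqref{eq:view}, these states are more than $\sigma$ apart, so there are $O(1)$ of them. After $O(1)$ excursions, some representative $Z^\circ$ has therefore completed the list. Let it be a view of $\chi^\circ$. By~\eqref{eq:view}, every view assigned to it is of a state within $3\kappa^2\sigma$ of $\chi^\circ$. For each listed $b$ we now hold views of
\[
F\chi^\circ+b+O_*(\sigma)\qquad\text{and}\qquad AF\chi^\circ+b+O_*(\sigma).
\]

The second step is to find $\chi^\circ$ up to a translation along $\cE$. Write $\chi^\circ=o'+\xi$ with $o'\in\cE$ and $\xi\perp\cE$. Both $o'-o-e$ and $\xi$ are $O_*(\eps)$. The pushes that would return the system to $\chi^\circ$ are $(I-F)\xi$ and $(I-AF)\xi$. For large $K'$, they lie within $\sigma$ of listed pushes. Let $b_1$ and $b_2$ be the pushes of the move and the long move whose views are nearest to $Z^\circ$. The nearest neighbor bound gives
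\[
b_1=(I-F)\xi+O_*(\sigma),\qquad b_2=(I-AF)\xi+O_*(\sigma),\qquad b_2-Ab_1=(I-A)\xi+O_*(\sigma).
\]
Since $\xi\perp\ker(I-A)$, the vector $\hat\xi=(I-A)^\dagger(b_2-Ab_1)$ equals $\xi+O_*(\sigma)$.

For $\ell\in G$, let $Z^\ell$ be the view recorded for the move whose push is nearest to $\ell-F\hat\xi$. For large $K'$, this push is within $\sigma$ of $\ell-F\hat\xi$. So $Z^\ell$ is a view of $o'+\ell+O_*(\sigma)$. If $K_4$ exceeds the hidden constant, these views form a chart with origin $o'$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:odo}]
Say that chart $j$ \emph{accepts} a view within distance $2\kappa\sigma$ of its keyframe. With the keyframe held fixed, let $\alpha_j(x)$ be the probability that a fresh view of $x$ is accepted. By~\eqref{eq:view}, $\alpha_j=1$ on a ball of radius $\sigma$, and $\alpha_j=0$ outside $B(o_j,4\kappa^2\eps)$. Define
\[
m_j=\int x\,\alpha_j(x)\,dx\Big/\int\alpha_j(x)\,dx .
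\]
Let $H$ be a large constant multiple of $\sigma$. Draw $V_1,V_2$ independently and uniformly from $[-H,H]^n$. The trial aims at $V_1$, then makes a move with push $b=\hat e_{ij}+V_2$, and then aims at $0$. It succeeds if chart $i$ accepts the first view and chart $j$ accepts the second. It then returns $b$. We condition on the past throughout.

The first view is of $\chi_1=o_i+V_1+\eta$, where $\|\eta\|\le K_1\eps$ and $\eta$ is independent of $V_1$. Let $W$ be the $2n$ disturbances between the starts of the first and second views. They are independent of $(V_1,\eta)$, and the first acceptance is a function of $(\chi_1,W)$. Given $\eta$, the state $\chi_1$ is uniform on a cube that contains $B(o_i,4\kappa^2\eps)$. Hence the first view is accepted with probability $(2H)^{-n}\int\alpha_i\ge(\sigma/H)^n$.

Given acceptance, the law of $(\chi_1,W)$ is the product of Lebesgue measure and the law of $W$, restricted to the acceptance event and normalized. This law depends on the past only through the keyframe of chart $i$. The same is then true of the law of $Y=F\chi_1+\zeta$, where $\zeta$ is the function of $W$ in~\eqref{eq:move}. Let $m_i^*$ be its mean. On acceptance $\|Y-o_i\|\le4\kappa^2\Lambda\eps+\kappa\sigma$, a bound that does not involve $H$.

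Now condition on the first acceptance and on $Y$. The second view is of $\chi_2=Y+\hat e_{ij}+V_2$. By~\eqref{eq:offset}, for large $H$ this state is uniform on a cube that contains $B(o_j,4\kappa^2\eps)$. The view uses fresh disturbances, so it is accepted with probability $(2H)^{-n}\int\alpha_j\ge(\sigma/H)^n$, \emph{whatever the value of $Y$}. Conditioning on this acceptance therefore leaves the law of $Y$ unchanged, and gives $\chi_2$ a density proportional to $\alpha_j$. It follows that $b=\chi_2-Y$ has conditional mean $m_j-m_i^*$ and lies within $O(\sigma)$ of it. We may take $p_0=(\sigma/H)^{2n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:drift}]
\emph{Upper bound.} Let $R=\min\{c_3U,\sqrt{\sigma\Delta}\,t^{1/4}\}$ for a small constant $c_3$. Define $\tau$ and $M$ from $R$ as before. When $K$ and $t$ are large, $R\ge\sigma$ and $M$ exceeds a large multiple of $\log t$.

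We build one chart in each epoch and never return to older ones. Start with chart $0$ and $\hat o_0=0$. In epoch $k$, dock at chart $k$ and build chart $k+1$ with $e_k=Ev_{k\tau}-\Pi\hat o_k$. Find the offset from the guess $e_k$, with a radius $O(\sigma)$. Run $\lceil2M/p_0\rceil$ trials from $k$ to each of $k$ and $k+1$, using $\hat e_{kk}=0$. Set
\[
\hat o_{k+1}=\hat o_k+\bar b_{k,k+1}-\bar b_{k,k},
\]
with means over the first $M$ successes. If there are too few successes, set $\hat o_{k+1}=\hat o_k+e_k$.

In either case $\hat o_{k+1}=\hat o_k+e_k+O(\sigma)$, so $\Pi\hat o_{k+1}=Ev_{k\tau}+O(\sigma)$. Hence $\|e_k\|\lesssim R$ always, and the inputs are at most $U$ when $c_3$ is small. The tracking error is $O(R+\max_k\|\hat o_k-o_k\|)$. With probability at least $1-2te^{-M/4}$, there are enough successes up to time $t$. We apply~\eqref{eq:tree} to this chain of $N\le t/\tau+2$ charts. With probability at least $0.9$, the error is
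\[
O\big(R+\sigma\sqrt{N/M}\big)=O\big(R+\sigma\Delta\sqrt t/R\big),
\]
which has the claimed order. Every comparison made by this controller is between views of states at distance $O(\sigma)$. So~\eqref{eq:bilip} is needed only at that scale.

\emph{Lower bound.} Take the ramp of Example~\ref{ex:ramp} and $R=\frac12\sqrt{\sigma\Delta}\,t^{1/4}$. The function in that example shows that $\sigma D_2(R)>R$, using the time $t$ in~\eqref{eq:D}. For large $t$ we have $R>\max\{K_0\sigma,8\Delta\}$. The proof of Theorem~\ref{thm:lower} then gives $J_t\gtrsim R$ with probability at least $0.4$, with no condition on the inputs.

For the other term, let $g_0(y)=y$ and $g_1(y)=y/(1+\theta)$, where $\theta=c_1\sigma/(U\sqrt t)$. Put $\tilde x=x$ under $g_0$ and $\tilde x=x/(1+\theta)$ under $g_1$, so that $z=C\tilde x$. With $\bar x=A\tilde x_s+Bu_s$, the conditional densities of $\tilde x_{s+1}$ are
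\[
\nu_\sigma(x-\bar x)\qquad\text{and}\qquad(1+\theta)^n\,\nu_\sigma\big((1+\theta)(x-\bar x)+\theta Bu_s\big).
\]
On their supports, the two arguments differ by $O(\theta U)\le\sigma$. As before, the affinity at each step is at least $1-O(\theta^2U^2/\sigma^2)=1-O(c_1^2/t)$. For small $c_1$, the two laws up to time $t$ are within $0.2$ in total variation. Let $\beta=\theta\|Ev_t\|/4\gtrsim\sigma\Delta\sqrt t/U$. The events $\|\tilde x_t-Ev_t\|\le\beta$ and $\|(1+\theta)\tilde x_t-Ev_t\|\le\beta$ are disjoint. So under one of the sensors, the error exceeds $\beta$ with probability at least $0.4$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:box}]
A reference in the class meets at most $N=(4r/R)^d$ cells. Take $\delta=0.1$. For large $K$, the lower bounds on $R$ in Theorem~\ref{thm:upper} hold, and $\Gamma_q\ge1$. The proof of that theorem uses $D_q$ only to obtain the right-hand sides of~\eqref{eq:dist} and~\eqref{eq:res}. It therefore suffices to bound the distance to ground by $2\Gamma_\infty$, or the resistance to ground by $2\Gamma_2/\log(20N)$.

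(a) Following parents from a new base leads to $0$ through distinct cells, with two network edges for each step. So the distance to ground is at most $2N$, which settles $q=\infty$. For $q=2$, apply Theorem~\ref{thm:upper}(c) with tolerance $2R$.

(b) Use fences of spacing $h$. A cell and its parent differ by at most one in each coordinate. Until it meets a grounded cell, a chain of parents thus stays in one compartment, which has $(h-1)^d$ cells. So the distance and the resistance to ground are at most $2(h-1)^d$. Take $h=\lceil\Gamma_\infty^{1/d}\rceil$ or $h=\lceil(\Gamma_2/\log(20N))^{1/d}\rceil$. Then $h\lesssim r/R$, and the fences have $O((r/R)^d/h)$ points.

(c) We find a long path that avoids the labels and does not come close to itself. Divide the lattice $4R\Z^d$ into \emph{blocks} $8Rj+\{0,4R\}^d$, for $j\in\Z^d$. Call block $j$ \emph{bad} if a point of $\cA\cup\{0\}$ lies within $16R$ of $8Rj$, and \emph{good} otherwise. Each point makes at most $5^d$ blocks bad. Let $h=\lceil K_6\Gamma_q^{1/d}\rceil$ for a large constant $K_6$. We then choose $c$ small, and finally $K$ large. The box $[0,r]^d$ contains $\gtrsim(r/(Rh))^d$ disjoint cubes of $h^d$ blocks.

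\emph{A large connected set of good blocks.} We claim that, in some cube, at most a fraction $1/(2d)$ of the lines of blocks in each coordinate direction contain a bad block. Under the size hypothesis, $|\cA|+1\le2c(r/R)^d\Gamma_q^{-1/d}$. Some cube then has $O(cK_6h^{d-1})\le h^{d-1}/(2d)$ bad blocks, which gives the claim. If instead $\cA\subset\beta\Z^d$, then in any cube the bad blocks occupy a fraction $O(R/\beta+1/h)$ of the values of each coordinate. For $d\ge2$, this gives the claim as well.

Choose two blocks of this cube independently and uniformly, and join them by changing one coordinate at a time. Each of the $d$ lines used is uniform among the lines in its direction. With probability at least $1/2$, none of them contains a bad block. So there is a connected set of at least $h^d/2$ good blocks.

\emph{A long path.} If $d=1$, the whole cube is good, and we take the straight path from $0$ to its far end. Let $d\ge2$. In $\{0,1\}^d$, switch the coordinates on in order, and then off in the same order. This gives a simple cycle with $2d$ edges. Assign to each of the $2d$ faces the edge that follows the cycle's entry into that face. That edge lies in the face, and different faces receive different edges.

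Place a copy of this cycle in every block, so that neighboring blocks are mirror images. The edges assigned to two facing faces are then opposite each other. Take a spanning tree of the connected set. For each tree edge, replace these two opposite edges by the two lattice edges that join their endpoints. Each replacement merges two cycles, and the result is one simple cycle with at least $dh^d$ edges. Our path starts at $0$, follows a self-avoiding lattice path in $[0,r]^d$ until it first meets the cycle, and then follows all but the last edge of the cycle.

In both cases we have a self-avoiding lattice path $\gamma:[0,l_1]\to[0,r]^d$, parametrized by arclength. Its final part of length $l_0=h^dR$ is more than $R$ away from $\cA\cup\{0\}$. Let $v_s=\gamma(\min\{s\Delta,l_1\})$, and let $t$ be the arrival time.

\emph{The test function.} For $v$ within $R$ of the path, let $\gamma(l(v))$ be a nearest point, and put $f(v)=\max\{0,\,l(v)-l_1+l_0\}$. Put $f=0$ elsewhere. Then $f=0$ on $\cA\cup\{0\}$ and $f(v_t)=l_0$. Disjoint lattice edges are at least $4R$ apart. So if $v\in B(\gamma(l),R)$, then $\gamma(l(v))$ and $\gamma(l)$ lie on equal or consecutive edges, and $|l(v)-l|\le8R$. Hence $\osc_R(f,v_s)\le16R$ for all $s$, and it is nonzero for only $O(l_0/\Delta)$ times $s\le t$. This gives
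\[
D_\infty(R)\ge h^d/16,\qquad D_2(R)\gtrsim\sqrt{h^d\Delta/R}.
\]
Since $h^d\ge K_6^d\Gamma_q$, we get $\sigma D_q(R)>R$ for large $K_6$. Theorem~\ref{thm:lower} completes the proof of (c).

The final statement follows from (a), and from (c) with $\cA=\emptyset$, by solving $(r/R)^d\asymp\Gamma_q$ for $R$.
\end{proof}

\end{document}
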